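# Can quantum walks be exponentially faster on random regular networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard exponential speedups by quantum walks occur on networks designed to produce them. We prove one on a uniformly random network with $n$ nodes and fixed degree $d\geq3$, accessed through adjacency-list queries. The task is to find a node at distance more than $k$ from a given node, where $k=\log_{d-1}n+O(1)$. A random guess succeeds with probability $e^{-\lambda}+o(1)$, for an explicit $\lambda$ of order one. On average over the network, no classical algorithm with $o(\sqrt n)$ queries does asymptotically better. A filtered quantum walk with $O_\eta(\log n)$ queries succeeds with probability at least $(1+\lambda)e^{-\lambda}-\eta$, for any fixed $\eta>0$. The value $(1+\lambda)e^{-\lambda}$ is optimal among all quantum algorithms with $o(n^{1/12})$ queries. We also show that the mixing process itself is hard to imitate. For suitable constants $C$ and $c$, sampling the time-averaged distribution of the continuous-time walk at time $C\log n$, with mean error $c/\log n$, takes at least $n^{1/6-o(1)}$ classical queries.

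---

A quantum walk spreads over a network by interference, and its mixing is described by a time-averaged distribution on the nodes [1]. Chakraborty, Luh and Roland [2] asked how this distribution behaves on *almost all* networks. They bounded the mixing time on Erdős–Rényi networks, obtained a bound larger than the classical mixing time, and called for an analytical study of how quantum and classical dynamics differ on random networks. For algorithms, the main question is whether a walk on a typical network can do anything that a classical algorithm cannot do at comparable cost.

The familiar exponential speedups do not answer this. Welded trees [3], the property-testing problem built from them [4], and random hierarchical graphs [5] all have an imposed layer structure that confines the walk to a small subspace. Speedups without planted structure are known for random *functions*, through Fourier fishing [6] and the problem of Yamakawa and Zhandry [7]. Those algorithms take a Fourier transform over the domain of the function, whereas the names of the nodes play no role in a question about distances.

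In this letter we show that a uniformly random regular network already supports an exponential speedup, for the task of moving far away from a given node. We determine the optimal success probability of both classical and quantum algorithms with few queries. The closest earlier lower bound we know is due to Alon, Grønlund, Jørgensen and Larsen [8], who showed that finding a path between two given nodes of such a network takes $\Omega(\sqrt n)$ classical queries. In our task no path has to be exhibited, and the algorithm chooses the endpoint.

*Far nodes and the query model:* Fix $d\geq3$ and put $b=d-1$. Let $G=G_{n,d}$ be uniform among the simple $d$-regular graphs on $\{1,\dots,n\}$, where $dn$ is even. Let $A$ be its adjacency matrix and $x$ a fixed node.

A query at a node $v$ returns the sorted list $\Gamma_G(v)$ of its neighbours. A quantum query is the unitary $O_G|v,z\rangle=|v,z\oplus\Gamma_G(v)\rangle$, possibly controlled. Our lower bounds allow unlimited computation between queries.

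A ball of radius $j$ in the infinite $d$-regular tree has $V_j=(db^j-2)/(d-2)$ nodes. Throughout, $k=k(n)$ is chosen so that

$$\lambda=V_k/n \tag{1}$$

stays between two positive constants. A node $y$ is *far* if $\operatorname{dist}(x,y)>k$. Typically a fraction $e^{-\lambda}+o(1)$ of the nodes is far. This is the familiar law of distances in random regular networks (see [9,10] and Lemma 6 below).

*Finding far nodes on $G_{n,d}$:* Our main result is the following.

**Theorem 1.** *Let $d\geq3$ be fixed, and let $\lambda$ stay between two positive constants.*

*(a) For every $\eta>0$ there is a quantum algorithm with $O_\eta(\log n)$ queries and $\operatorname{polylog}(n)$ other gates that has the following property. For large $n$, on all but a fraction $\eta$ of the networks, it outputs a far node with probability at least $(1+\lambda)e^{-\lambda}-\eta$.*

*(b) A classical randomized algorithm with $o(n^{1/2})$ queries outputs a far node with probability at most $e^{-\lambda}+o(1)$, on average over $G$.*

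*(c) A quantum algorithm with $o(n^{1/12})$ queries outputs a far node with probability at most $(1+\lambda)e^{-\lambda}+o(1)$, on average over $G$.*

Letting $\eta$ tend to zero slowly, part (a) holds on a fraction $1-o(1)$ of the networks with $\log n\log\log n$ queries. When half of the nodes are far, the classical success probability is $1/2$ and the quantum one is $(1+\ln2)/2\approx0.85$. The gap can be made as wide as desired by allowing a short list of answers.

**Corollary 2.** *For every $d\geq3$ and $\eta>0$ there are $k=\log_b n+O_\eta(1)$ and $M=O_\eta(1)$ for which the following holds for large $n$. Consider the task of listing $M$ nodes, at least one of which is far. A quantum algorithm with $O_\eta(\log n)$ queries succeeds with probability at least $1-\eta$ on all but a fraction $\eta$ of the networks. A classical algorithm with $o(\sqrt n)$ queries has average success probability at most $\eta$.*

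The classical threshold is sharp, because breadth-first search from both ends tests a candidate with $O(\sqrt n)$ queries. Table I collects the regimes.

| Algorithm | Queries $q$ | Optimal success probability |
|---|---|---|
| classical | $0\leq q\ll\sqrt n$ | $e^{-\lambda}$ |
| quantum | $\log n\ll q\ll n^{1/12}$ | $(1+\lambda)e^{-\lambda}$ |
| classical | $q\gg\sqrt n$ | $1$ |

*Table I. Finding a far node of $G_{n,d}$, on average over the network and up to $o(1)$.*

We explain the ideas here and give complete proofs in the Supplemental Material. Let $N(y)$ be the number of non-backtracking walks of length at most $k$ from $x$ to $y$. The far nodes are those with $N(y)=0$. For a uniform node $y$, the count $N(y)$ is approximately Poisson with mean $\lambda$. The algorithm prepares a state close to the normalization of

$$\frac1{\sqrt n}\sum_y\bigl(1+\lambda-N(y)\bigr)|y\rangle . \tag{2}$$

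Thus the wave sent out from $x$ interferes destructively with a uniform background at the nodes it reaches. The vector (2) has squared norm close to $1+\lambda$, and the far nodes contribute about $(1+\lambda)^2e^{-\lambda}$ to it.

The vector $N$ is obtained by applying a polynomial in $A$ to $|x\rangle$ [11,12]. This polynomial is too large at the top eigenvalue to be implemented directly. We prepare the uniform component separately, and use eigenvalue rigidity [13] to show that the edges of the remaining spectrum can be discarded. What is left can be implemented with $O(\log n)$ steps of the Szegedy walk [14,15]. Taking the amplitude to be a polynomial in a count is reminiscent of decoded quantum interferometry [16].

For parts (b) and (c), we start from a network in which $y$ is far and plant $j$ short paths from $x$ to $y$ by switching edges [17]. The resulting networks are about $\lambda^j/j!$ times as numerous as the original ones. A classical algorithm does not notice the change and still outputs $y$. Its success probability is therefore at most $1/\sum_j(\lambda^j/j!)$.

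A quantum algorithm does notice. However, a higher-order form of the hybrid argument [18] shows that its amplitude at $y$ is nearly additive in the planted paths, in analogy with the absence of third-order interference [19]. The best it can do is to solve

$$\max_{\alpha,\beta}\ \frac{\|\alpha\|^2}{\sum_{j\geq0}\frac{\lambda^j}{j!}\|\alpha+j\beta\|^2}=(1+\lambda)e^{-\lambda}, \tag{3}$$

and the state (2) attains this maximum.

*Sampling the time-averaged walk on $G_{n,d}$:* The filter is needed for optimality, but the unmodified walk is already hard to simulate. With the normalization of Ref. [2], its time-averaged distribution is

$$P_T(G,y)=\frac1T\int_0^T\bigl|\langle y|e^{-itA/d}|x\rangle\bigr|^2\,dt. \tag{4}$$

A quantum computer samples from it with error $\epsilon$ using $O(T+\log(1/\epsilon))$ queries [20].

**Theorem 3.** *For every $d\geq3$ there are $C,c>0$ such that the following holds for large $n$ and $C\log n\leq T\leq n^{1/20}$. Suppose that a classical algorithm with $q$ queries has output distribution $p(G,\cdot)$, and*

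$$\mathbb E_G\sum_y|p(G,y)-P_T(G,y)|\leq c/T.$$

*Then $q\geq c\,n^{1/6}/\sqrt T$.*

The proof compares the effect of planting two paths together with the effects of planting them one at a time. Classically these effects nearly add up. For the quantum walk there is an interference term of order at least $1/T$.

*Discussion:* An exponential speedup by a quantum walk does not require a designed network. It is present on almost all regular networks of any fixed degree $d\geq3$, and it appears within $O(\log n)$ steps. The mixing time alone does not reveal it, since a classical random walk also mixes in $O(\log n)$ steps on these networks [10]. The advantage lies in how the output is correlated with the geometry.

Our results concern query complexity at fixed degree, and we have not treated $G(n,p)$. The answers cannot be checked cheaply: a reliable test for being far, applied to several random nodes, would contradict Theorem 1(c). We do not claim that the exponents $1/12$ and $1/6$ are optimal. It would also be interesting to know whether the instantaneous distribution of the walk is hard to sample with constant error.

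---

# Supplemental Material

Constants $C,c>0$ depend only on $d$ and the bounds on $\lambda$, unless a subscript indicates otherwise. The symbol $\mathbb E$ averages over $G$, and "with high probability" means with probability $1-o(1)$. We write $B(y,\rho)$ for the ball of radius $\rho$ around $y$, and $S_j=db^{j-1}$. Note that $b^k\asymp n$.

We split $k=r+r'+1$. Section III allows both $r=\lfloor k/2\rfloor$ and $r=\lfloor2k/3\rfloor$. Everywhere else $r=\lfloor2k/3\rfloor$. In both cases $r\geq r'$ and

$$S_{r+1}V_{r'+1}=(\lambda+o(1))\,dn. \tag{S1}$$

## I. Distances in random regular networks

The facts in this section are standard in substance (compare [10]), and we prove the versions we need. We use the configuration model, in which $dn$ half-edges are paired uniformly at random. The resulting graph is simple with probability bounded away from zero, and conditioned on this it is $G_{n,d}$ [17]. Statements that hold with high probability therefore transfer to $G_{n,d}$.

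Let $\ell=\lceil2\log_b\log n\rceil$. Call a node $y$ *tree-like* if $B(y,\ell)$ induces a tree. Call a ball of radius $\rho$ *full* if it has at least $(1-2/\log n)V_\rho$ nodes.

**Lemma 4 (Growth of balls).** *For either choice of $r$, with high probability, $B(x,r+1)$ is full and $B(y,r'+1)$ is full for every tree-like $y$.*

**Proof.** Expose a ball of radius $\rho$ by breadth-first search. This makes at most $V_\rho$ pairings. Call a pairing a collision if it leads to a node already discovered. When $V_\rho=o(n)$, each pairing is a collision with conditional probability at most $2V_\rho/n$.

A collision made from depth $j$ uses two half-edges at depth at least $j$. It therefore removes at most $2b^{\rho-j}$ nodes from the ball, in comparison with the tree.

For $\rho=r+1$, the expected number of missing nodes is at most

$$\sum_{j<\rho}S_{j+1}\cdot\frac{2V_\rho}{n}\cdot2b^{\rho-j}=O\bigl(V_\rho\,n^{-1/3}\log n\bigr).$$

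Markov's inequality gives the first claim.

For $\rho=r'+1$ we have $V_\rho=O(\sqrt n)$. The number of collisions is then dominated by a binomial variable of bounded mean, and it exceeds $\log n$ with probability $o(1/n)$. So with high probability it is at most $\log n$ for every $y$. If $y$ is tree-like, no collision is made from depth below $\ell$. At most $2b^{\rho-\ell}\log n\leq2V_\rho/\log n$ nodes are then missing. ∎

**Definition 5 (Bridges).** Let $X=B(x,r)$. For $y\notin X$, let $Y$ be the ball of radius $r'$ around $y$ in the graph $G-X$. A *bridge* of $y$ is an edge between $X$ and $Y$. We write $K(y)$ for the number of bridges.

Each bridge extends to a path of length at most $k$ from $x$ to $y$, and different bridges give different paths. Hence $N(y)\geq K(y)$. Conversely, a shortest path from $x$ to $y$ of length at most $k$ leaves $X$ through a bridge. Thus a node $y\notin X$ is far exactly when $K(y)=0$.

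**Lemma 6 (Poisson statistics).** *With high probability, the fraction of far nodes is $e^{-\lambda}+o(1)$ and*

$$\frac1n\sum_y(N(y)-\lambda)^2\geq\lambda-o(1). \tag{S2}$$

**Proof.** Pair all half-edges at distance less than $r$ from $x$. This reveals $X$, which has $O(n^{2/3})$ nodes. The number of unpaired half-edges on $X$ lies between $|B(x,r+1)|-|X|$ and $S_{r+1}$. By Lemma 4 it is $(1-o(1))S_{r+1}$ with high probability. Condition on such an outcome.

Choose $y_1,y_2$ uniformly and independently. With high probability they are distinct and lie outside $X$. Explore from each in turn, pairing the half-edges of all nodes at depth at most $r'$ and never continuing from a node of $X$. This makes $O(n^{1/3})$ pairings. Each leads to a previously discovered node outside $X$ with probability $O(n^{-2/3})$, so with high probability none does. In that case $K(y_i)$ is the number of pairings in the $i$th exploration that hit $X$.

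Each pairing hits $X$ with conditional probability $(1+o(1))\pi$, where $\pi=S_{r+1}/(dn)\asymp n^{-1/3}$. With error $o(1)$, we can therefore couple the hits with two independent sequences of $V_{r'+1}$ Bernoulli$(\pi)$ variables.

With high probability there are at most $\log n$ hits, and none is made from depth at most $r'/2$. Each exploration then uses all but a fraction $o(1)$ of its sequence, and with high probability that last fraction contains no success. By (S1), the law of $(K(y_1),K(y_2))$ is within $o(1)$ of that of two independent Poisson$(\lambda)$ variables.

Chebyshev's inequality now shows that, for each fixed $j$, the fraction of nodes with $K(y)=j$ is $e^{-\lambda}\lambda^j/j!+o(1)$ with high probability. The case $j=0$ is the first claim. Since $N\geq K$, we also get $n^{-1}\sum_yN(y)^2\geq\lambda^2+\lambda-o(1)$. Finally, $\sum_yN(y)=V_k=\lambda n$ exactly, which gives (S2). ∎

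## II. Spectral properties and the quantum walk algorithm

The spectral measure of the $d$-regular tree at its root is the Kesten–McKay law

$$d\mu(\xi)=\frac{d\sqrt{4b-\xi^2}}{2\pi(d^2-\xi^2)}\,d\xi,\qquad|\xi|\leq2\sqrt b.$$

Let $d=\xi_1\geq\dots\geq\xi_n$ be the eigenvalues of $A$. Define the classical locations $\gamma_i\in[-2\sqrt b,2\sqrt b]$ by $\mu([\gamma_i,2\sqrt b])=i/n$. We use the following two results.

**Lemma 7 (Eigenvalue rigidity [13]; see also [21]).** *For fixed $d\geq3$ there is $c_0>0$ such that the event*

$$\mathcal R=\{\,|\xi_i-\gamma_i|\leq n^{-c_0}\text{ for all }2\leq i\leq n\,\}$$

*holds with high probability.*

**Lemma 8 (Polynomial transformations [15, Theorem 56 of the arXiv version]).** *Suppose that a unitary $U$ with $a$ ancilla qubits has a Hermitian matrix $H$ as its top-left block. Let $h$ be a real polynomial of degree $D$ with $|h|\leq1/2$ on $[-1,1]$. Then $h(H)$ is the top-left block of a circuit with $O(D)$ possibly controlled uses of $U$ and $U^\dagger$, and $O((a+1)D)$ other gates.*

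We apply Lemma 8 with $H=A/d$. Two queries implement a unitary $U_1$ with $U_1|v,0\rangle=d^{-1/2}\sum_{u\sim v}|v,u\rangle$. Then $U=U_1^\dagger\,\mathrm{SWAP}\,U_1$ has top-left block $A/d$. Up to a reflection, this is one step of the Szegedy walk.

Let $A_j$ be the matrix that counts non-backtracking walks of length $j$. Then $A_0=I$, $A_1=A$, $A_2=A^2-dI$, and $A_{j+1}=AA_j-bA_{j-1}$ for $j\geq2$. Solving the recurrence and summing gives $\sum_{j\leq k}A_j=\sqrt n\,f(A)$, where $f$ is the polynomial determined by

$$f(2\sqrt b\cos\theta)=\frac{b^{k/2}\sin((k+1)\theta)+b^{(k-1)/2}\sin(k\theta)}{\sqrt n\,\sin\theta}. \tag{S3}$$

On the tree, $\sqrt n\,f(A)$ maps the root to the indicator of a ball of radius $k$. Also $d\mu\leq C\sin^2\theta\,d\theta$. Consequently

$$\int f^2\,d\mu=\lambda,\qquad f^2\,d\mu\leq C\,d\theta. \tag{S4}$$

Put $|s\rangle=n^{-1/2}\sum_y|y\rangle$ and

$$|w\rangle=(I-|s\rangle\langle s|)f(A)|x\rangle=\frac1{\sqrt n}\sum_y(N(y)-\lambda)|y\rangle.$$

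The vector in Eq. (2) is $|s\rangle-|w\rangle$.

**Lemma 9 (A bounded filter).** *With high probability, $\|w\|^2=\lambda+o(1)$. Moreover, for every $\delta\in(0,1)$ there is a smooth real function $g$, independent of $G$ and supported in $(-2\sqrt b,2\sqrt b)$, such that $|g|\leq C_\delta$, $|g'|\leq C_\delta k$, and*

$$\mathbb E\Bigl[\mathbf 1_{\mathcal R}\,\bigl\|g(A)|x\rangle-|w\rangle\bigr\|^2\Bigr]\leq\delta^2+o(1). \tag{S5}$$

**Proof.** Let $\varphi$ be a fixed bounded Lipschitz function. By (S3) and the usual bounds on Chebyshev polynomials, $|f|\leq Ck$ and $|f'|\leq Ck^3$ for $|\xi|\leq2\sqrt b+n^{-c_0}$. Both $\mathcal R$ and the law of $G$ are invariant under relabelling the nodes, so

$$\mathbb E\bigl[\mathbf 1_{\mathcal R}\langle w|\varphi(A)|w\rangle\bigr]
=\mathbb E\Bigl[\mathbf 1_{\mathcal R}\,\frac1n\sum_{i\geq2}(\varphi f^2)(\xi_i)\Bigr]
=\int\varphi f^2\,d\mu+o(1). \tag{S6}$$

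In the last step, replacing $\xi_i$ by $\gamma_i$ costs $O(k^4n^{-c_0})$, and replacing the sum by the integral costs $O(k^4/n)$.

Taking $\varphi=1$ gives $\mathbb E[\mathbf 1_{\mathcal R}\|w\|^2]=\lambda+o(1)$. By (S2), this nonnegative variable is at least $\lambda-o(1)$ with high probability. Together these facts prove the first claim.

Next, let $\chi$ be a smooth function with values in $[0,1]$ and compact support in $(-2\sqrt b,2\sqrt b)$, equal to one except near the endpoints. By (S4), it can be chosen independently of $n$ so that $\int(1-\chi)^2f^2\,d\mu\leq\delta^2$. Set $g=\chi f$.

On the support of $\chi$, $\sin\theta$ is bounded below, so (S3) gives the bounds on $g$ and $g'$. Since $\chi(d)=0$, we have $g(A)|x\rangle=\chi(A)|w\rangle$. Equation (S6) with $\varphi=(1-\chi)^2$ now gives (S5). ∎

**Proof of Theorem 1(a).** Take $g$ from Lemma 9. By Jackson's approximation theorem, there is a real polynomial $\tilde g$ of degree $O_\delta(k)$ with $|\tilde g-g|\leq\delta$ on $[-d,d]$. Put $L=2(C_\delta+1)$. Lemma 8 gives a circuit with top-left block $-\tilde g(A)/L$ that uses $O_\delta(\log n)$ queries.

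We combine it with the preparation of $|s\rangle$ as in [22]. Prepare a control qubit in the state $(|0\rangle+\sqrt L|1\rangle)/\sqrt{1+L}$. On control $0$, prepare $|s\rangle$. On control $1$, apply the circuit to $|x\rangle$. Projecting the control onto its initial state and the ancillas onto zero leaves

$$\frac{|s\rangle-\tilde g(A)|x\rangle}{1+L}. \tag{S7}$$

The numerator has overlap $1-\tilde g(d)/\sqrt n\geq1/2$ with $|s\rangle$. Hence $O_\delta(1)$ repetitions produce the normalized state except with probability $\delta$. We then measure the node register.

By Lemmas 6 and 9, with high probability $|s\rangle-|w\rangle$ has squared norm $1+\lambda+o(1)$, of which $(1+\lambda)^2e^{-\lambda}+o(1)$ lies on far nodes. By (S5) and Markov's inequality, the numerator of (S7) is within $\sqrt\delta+\delta$ of this vector, except on a fraction $\delta+o(1)$ of the networks.

On the remaining networks the success probability is at least $(1+\lambda)e^{-\lambda}-C\sqrt\delta-o(1)$. It suffices to take $\delta$ small in terms of $\eta$. ∎

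## III. Planted paths and the classical bound

A *switching* is a tuple $\sigma=(u,u',v,v')$ of four distinct nodes such that $uu'$ and $vv'$ are edges, while $uv$ and $u'v'$ are not. The graph $G^\sigma$ has the first two edges replaced by the last two. It is simple and $d$-regular, and only four adjacency lists change. Switchings on disjoint sets of nodes can be applied together.

Call $y$ *good* in $G$ if it is far and both $B(x,r+1)$ and $B(y,r'+1)$ are full. For good $y$, let $\Sigma_y$ be the set of switchings with the following two properties.

1. $\operatorname{dist}(x,u)=r$ and $\operatorname{dist}(x,u')=r+1$.
2. Exactly one non-backtracking walk of length at most $r'+1$ leads from $y$ to $v'$. Its length exceeds $r'/2$, and its last step is from $v$ to $v'$.

There are $(1-o(1))S_{r+1}$ choices of $(u,u')$. The $V_{r'+1}$ non-backtracking walks from $y$ cover $B(y,r'+1)$, so at least $2|B(y,r'+1)|-V_{r'+1}$ nodes are reached exactly once. This gives $(1-o(1))V_{r'+1}$ choices of $(v,v')$. For each of them, only $O(1)$ choices of $(u,u')$ fail to form a switching. By (S1), uniformly over good nodes,

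$$|\Sigma_y|=(\lambda+o(1))\,dn. \tag{S8}$$

Each node belongs to $O(b^r)$ members of $\Sigma_y$.

Two members of $\Sigma_y$ are *compatible* if they share no node, and the node $v'$ of each is absent from the walk in property 2 of the other. Any given member is incompatible with at most a fraction

$$\kappa=O(b^{-r'/2}) \tag{S9}$$

of $\Sigma_y$. Indeed, its own walk has $O(k)$ nodes. Any other such walk that passes through its node $v'$ ends within distance $r'/2+1$ of $v'$.

Let $\Sigma_y^{(j)}$ be the set of ordered $j$-tuples $\boldsymbol\sigma$ of pairwise compatible members. For $j=0$ it consists of the empty tuple.

**Lemma 10 (Planting).** *For every nonnegative function $p(G,y)$,*

$$\sum_{j\geq0}\frac1{j!\,(dn)^j}\;\mathbb E\sum_{y\text{ good}}\ \sum_{\boldsymbol\sigma\in\Sigma_y^{(j)}}p(G^{\boldsymbol\sigma},y)\ \leq\ \mathbb E\sum_yp(G,y). \tag{S10}$$

**Proof.** We first show that the bridges of $y$ in $G^{\boldsymbol\sigma}$ are exactly $u_1v_1,\dots,u_jv_j$.

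Since $y$ is far, $B(y,r'+1)$ is disjoint from $X$, and $B(y,r')$ is disjoint from $B(x,r+1)$. The only switched nodes in $X$ are therefore the $u_i$, which lie at depth exactly $r$. So $X$ is unchanged by the switchings.

Delete the $2j$ old edges from $G$, and let $Y_0$ be the ball of radius $r'$ around $y$ in the resulting graph. This ball avoids $X$ and all the $u_i'$. It avoids the $v_i'$ by the uniqueness in property 2. It contains every $v_i$, because uniqueness and compatibility ensure that the walk to $v_i$ uses no deleted edge.

The new edges outside $X$ are the $u_i'v_i'$, and they have no endpoint in $Y_0$. Thus $Y_0$ is the set $Y$ of Definition 5 for $G^{\boldsymbol\sigma}$. No old edge joins $Y_0$ to $X$, which proves the claim.

It follows that the pair $(G^{\boldsymbol\sigma},y)$ determines $j$ and the set of pairs $(u_i,v_i)$. To recover $G$ and $\boldsymbol\sigma$, it remains to order these pairs and to choose $j$ oriented edges $(u_i',v_i')$. This can be done in at most $j!\,(dn)^j$ ways. All networks are equally likely, so (S10) follows. ∎

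From now on $p(G,y)$ denotes the probability that an algorithm outputs $y$ on input $G$. Nodes near short cycles have small balls and are more likely to be far. We must show that an algorithm cannot find them.

**Lemma 11 (Reduction to good nodes).** *For a classical algorithm with $q\leq n^{1/2}$ queries, or a quantum algorithm with $q\leq n^{1/4}$ queries, the average probability of outputting a far node is $p_{\rm good}+o(1)$, where*

$$p_{\rm good}=\mathbb E\sum_{y\text{ good}}p(G,y).$$

**Proof.** By Lemma 4, it suffices to show that the output is tree-like with high probability.

For a network $H$ and a set $Z$ of nodes, let $W_H(Z)$ be the expected number of queries to $Z$ on input $H$. In the quantum case, this means the sum over queries of the squared norm of the part of the state that queries $Z$. In both cases $W_H$ is a measure of total mass at most $q$.

If $G$ and $H$ have the same adjacency lists outside $Z$, then

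$$p(G,y)\leq2p(H,y)+a\,W_H(Z), \tag{S11}$$

with $a=1$ classically and $a=8q$ quantumly. Classically, the two runs agree until $Z$ is queried. Quantumly, the final states differ in norm by at most $2\sqrt{qW_H(Z)}$, by the hybrid argument [18].

Suppose that $y$ is not tree-like in $G$. Fix an edge $uu'$ inside $B(y,\ell)$ that is not in a chosen breadth-first tree rooted at $y$. At least $n$ oriented edges $(v,v')$ lie outside $B(y,\ell+1)$, and each gives a switching $\sigma=(u,u',v,v')$.

In $H=G^\sigma$, the breadth-first tree of $B(y,\ell)$ is intact, so all four switched nodes lie in $B_H(y,\ell+1)$. Each pair $(H,y)$ therefore arises in at most $V_{\ell+1}^4$ ways. Averaging (S11) over these switchings gives

$$\mathbb E\sum_{y\text{ not tree-like}}p(G,y)\leq\frac{V_{\ell+1}^4}{n}\bigl(2+aqV_{\ell+1}\bigr).$$

This is $o(1)$, since $V_{\ell+1}=O(\log^2n)$. ∎

**Proof of Theorem 1(b).** Take $r=\lfloor k/2\rfloor$. By fixing the random bits, we may assume that the algorithm is deterministic.

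Suppose that it outputs a good node $y$ on $G$. Its queries meet only $O(q\sqrt n)=o(n)$ members of $\Sigma_y$. For fixed $j$, Eqs. (S8) and (S9) then give $(\lambda^j-o(1))(dn)^j$ compatible tuples that contain no queried node. The algorithm also outputs $y$ on each of the corresponding networks.

Lemma 10 now shows that, for every fixed $J$,

$$p_{\rm good}\sum_{j\leq J}\frac{\lambda^j}{j!}\leq1+o(1).$$

Apply Lemma 11 and let $J\to\infty$. The convergence of the sum is uniform for bounded $\lambda$. ∎

**Proof of Corollary 2.** Take a large constant $\Lambda$, and let $k$ be the least integer with $\lambda\geq\Lambda$. Then $\lambda\leq d\Lambda$ for large $n$. Put $M=\lceil e^\lambda/\sqrt\lambda\rceil$.

Apply Theorem 1(a) with accuracy $\min(\eta,e^{-d\Lambda})$. On all but a fraction $\eta$ of the networks, one run succeeds with probability at least $\lambda e^{-\lambda}$. So $M$ independent runs all fail with probability at most $e^{-\sqrt\Lambda}$.

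By Theorem 1(b) and a union bound, a classical list contains a far node with probability at most $Me^{-\lambda}+o(1)\leq2/\sqrt\Lambda+o(1)$. Both bounds are below $\eta$ when $\Lambda$ is large. ∎

## IV. Proof of the bound for quantum algorithms

We return to $r=\lfloor2k/3\rfloor$, so that $b^r\asymp b^{2r'}\asymp n^{2/3}$ and $\kappa=O(n^{-1/6})$.

Fix $G$. Let $\Sigma$ be the union of the sets $\Sigma_y$. For $\sigma\in\Sigma$, let $\Sigma[\sigma]$ be the union of those $\Sigma_y$ that contain $\sigma$. In either family there are $O(b^r)$ possible pairs $(u,u')$. In $\Sigma$ there are at most $dn$ possible pairs $(v,v')$. In $\Sigma[\sigma]$ there are only $O(b^{2r'})$, because $v$ must lie within distance $2r'$ of the corresponding node of $\sigma$. Therefore

$$\text{each node lies in }O(n)\text{ members of }\Sigma\text{ and in }O(n^{2/3})\text{ members of }\Sigma[\sigma]. \tag{S12}$$

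Defer all measurements of the algorithm to the end. Let $\psi(G)$ be its final state, and let $\Pi_y$ be the projector onto output $y$. For a tuple $\boldsymbol\sigma$ of $m$ disjoint switchings, define

$$\partial_{\boldsymbol\sigma}\psi=\sum_{I\subseteq\{1,\dots,m\}}(-1)^{m-|I|}\,\psi(G^{\boldsymbol\sigma_I}),$$

where $\boldsymbol\sigma_I$ is the subtuple indexed by $I$. By inclusion–exclusion, $\psi(G^{\boldsymbol\sigma})=\sum_I\partial_{\boldsymbol\sigma_I}\psi$.

**Lemma 12 (Higher differences).** *For every $G$, every $m\geq1$ and every quantum algorithm with $q$ queries,*

$$\frac1{n^m}\sum_{y\text{ good}}\ \sum_{\boldsymbol\sigma\in\Sigma_y^{(m)}}\|\Pi_y\,\partial_{\boldsymbol\sigma}\psi\|^2\leq C_m\,q^{2m}\,n^{-(m-1)/3}. \tag{S13}$$

*The same bound holds for $\psi(G)=e^{-itA/d}|x\rangle$ and $\Pi_y=|y\rangle\langle y|$, with $t\geq0$ in place of $q$.*

**Proof.** Let $\mathcal T$ be the union of the sets $\Sigma_y^{(m)}$. The vector $\partial_{\boldsymbol\sigma}\psi$ does not depend on $y$, and the projectors $\Pi_y$ are mutually orthogonal. So the double sum in (S13) is at most $\sum_{\boldsymbol\sigma\in\mathcal T}\|\partial_{\boldsymbol\sigma}\psi\|^2$.

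Put $\Delta_\sigma=O_{G^\sigma}-O_G$. This operator has norm at most $2$, and it annihilates all queries to nodes outside $\sigma$. By (S12), for every vector $\phi$,

$$\sum_{\tau\in\Sigma}\|\Delta_\tau\phi\|^2\leq Cn\|\phi\|^2,\qquad
\sum_{\tau\in\Sigma[\sigma]}\|\Delta_\tau\phi\|^2\leq Cn^{2/3}\|\phi\|^2. \tag{S14}$$

For disjoint switchings, $O_{G^{\boldsymbol\sigma}}=O_G+\sum_i\Delta_{\sigma_i}$. Substitute this for each of the $q$ queries and expand. Then $\partial_{\boldsymbol\sigma}\psi$ is the sum of the terms in which every $\Delta_{\sigma_i}$ occurs.

Group these terms by the times $t_1,\dots,t_m$ at which $\Delta_{\sigma_1},\dots,\Delta_{\sigma_m}$ first occur. There are at most $q^m$ groups. Since $\mathcal T$ is invariant under permuting coordinates, it suffices to treat $t_1<\dots<t_m$.

At a query strictly between $t_i$ and $t_{i+1}$, the permitted terms add up to $O_G+\Delta_{\sigma_1}+\dots+\Delta_{\sigma_i}$. This is the oracle of a switched network, and so it is unitary. The same holds before $t_1$ and after $t_m$. The group therefore sums to

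$$R_m\Delta_{\sigma_m}R_{m-1}\cdots R_1\Delta_{\sigma_1}R_0|0\rangle, \tag{S15}$$

where $R_i$ is a unitary that depends on the switchings only through $\sigma_1,\dots,\sigma_i$.

Sum the squared norm of (S15) over $\sigma_m$, then over $\sigma_{m-1}$, and so on. The switchings $\sigma_2,\dots,\sigma_m$ lie in $\Sigma[\sigma_1]$, and $\sigma_1$ lies in $\Sigma$. By (S14), the result is at most $C_mn^{1+2(m-1)/3}$. Cauchy–Schwarz over the groups contributes a factor $q^{2m}$, which proves (S13).

For the continuous-time walk, take $\Delta_\sigma=(A^\sigma-A)/d$, where $A^\sigma$ is the adjacency matrix of $G^\sigma$. This operator also satisfies (S14). Grouping the Dyson series by first occurrences writes $\partial_{\boldsymbol\sigma}\psi$ as an integral over $[0,t]^m$ of vectors of the form (S15). The same estimate applies. ∎

**Proof of Theorem 1(c).** For a family of vectors $z=z(G,y,\boldsymbol\sigma)$, define the seminorm

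$$\|z\|_{(j)}^2=\frac1{(dn)^j}\;\mathbb E\sum_{y\text{ good}}\ \sum_{\boldsymbol\sigma\in\Sigma_y^{(j)}}\|z\|^2.$$

Lemma 10 states that

$$\sum_{j\geq0}\frac1{j!}\,\|\Pi_y\psi(G^{\boldsymbol\sigma})\|_{(j)}^2\leq1. \tag{S16}$$

Put $\alpha_y=\Pi_y\psi(G)$ and $\beta_y(\sigma)=\Pi_y\partial_\sigma\psi$. Let $\bar\beta_y$ be the mean of $\beta_y(\sigma)$ over $\Sigma_y$. Fix $J\geq1$ and consider $j\leq J$.

First, we may replace $\Pi_y\psi(G^{\boldsymbol\sigma})$ by $\alpha_y+\sum_{i\leq j}\beta_y(\sigma_i)$. The difference is a bounded number of terms $\Pi_y\partial_{\boldsymbol\sigma_I}\psi$ with $|I|\geq2$. By (S8) and (S13), each has squared seminorm $O_J(q^4n^{-1/3})=o(1)$. The seminorms in (S16) are bounded for $j\leq J$, so the replacement changes their squares by $o(1)$.

Second, we may extend the sum from compatible tuples to all $j$-tuples from $\Sigma_y$. Given any one coordinate, at most a fraction $j^2\kappa$ of the tuples is incompatible. By (S13) with $m=1$, the added terms contribute $O_J(\kappa(1+q^2))=o(1)$.

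By convexity, the mean of $\|\alpha_y+\sum_i\beta_y(\sigma_i)\|^2$ over all $j$-tuples is at least $\|\alpha_y+j\bar\beta_y\|^2$. Using (S8), we obtain

$$\mathbb E\sum_{y\text{ good}}\ \sum_{j\leq J}\frac{\lambda^j}{j!}\,\|\alpha_y+j\bar\beta_y\|^2\leq1+o(1). \tag{S17}$$

Let $m_i=\sum_{j\leq J}j^i\lambda^j/j!$. Completing the square shows that the inner sum in (S17) is at least $(m_0-m_1^2/m_2)\|\alpha_y\|^2$. Hence

$$(m_0-m_1^2/m_2)\,p_{\rm good}\leq1+o(1).$$

As $J\to\infty$, the first factor tends to

$$e^\lambda\Bigl(1-\frac{\lambda^2}{\lambda+\lambda^2}\Bigr)=\frac{e^\lambda}{1+\lambda},$$

uniformly over the permitted range of $\lambda$. Lemma 11 completes the proof. ∎

## V. Classical sampling of the time-averaged distribution

**Proof of Theorem 3.** Let $k$ be the least integer with $V_k\geq n$, so that all constants depend only on $d$. For a real function $p(G,y)$, define

$$\mathcal L(p)=\frac1{(dn)^2}\,\mathbb E\sum_{y\text{ good}}\ \sum_{(\sigma,\tau)\in\Sigma_y^{(2)}}
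\bigl[p(G^{\sigma,\tau},y)-p(G^\sigma,y)-p(G^\tau,y)+p(G,y)\bigr].$$

This functional is linear. By Lemma 10 and (S8),

$$|\mathcal L(p)|\leq C\,\mathbb E\sum_y|p(G,y)|. \tag{S18}$$

We show that it is small for classical algorithms and large for $P_T$.

*Classical algorithms.* Fix the random bits and the network $G$. Say that a run *meets* a switching if it queries one of its nodes. If the run on $G$ meets neither $\sigma$ nor $\tau$, the bracket in $\mathcal L$ vanishes. It also vanishes if that run meets only $\sigma$ and the run on $G^\sigma$ does not meet $\tau$, and likewise with the roles exchanged. If the run on $G$ meets both, say $\tau$ first, then the run on $G^\sigma$ also meets $\tau$.

So a nonzero bracket requires, up to exchanging $\sigma$ and $\tau$, that the run on $G$ meets $\sigma$ and the run on $G^\sigma$ meets $\tau$. By (S12), there are $O(qn\cdot qn^{2/3})$ such pairs. For each pair, the absolute values of the brackets sum over $y$ to at most $4$. Therefore

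$$|\mathcal L(p)|\leq Cq^2n^{-1/3}. \tag{S19}$$

*The interference term.* For a function $h$ and a good node $y$, put

$$D_y[h]=\frac1{dn}\sum_{\sigma\in\Sigma_y}\langle y|h(A^\sigma)-h(A)|x\rangle,\qquad
\|D[h]\|^2=\mathbb E\sum_{y\text{ good}}|D_y[h]|^2.$$

Cauchy–Schwarz, (S8) and Lemma 10 give

$$\|D[h]\|\leq C\sup|h|. \tag{S20}$$

Write $D(t)$ for $D[h]$ with $h(\xi)=e^{-it\xi/d}$.

Fix $t\in[0,T]$ and take $\psi(G)=e^{-itA/d}|x\rangle$. Put $\beta_y(\sigma)=\langle y|\partial_\sigma\psi\rangle$ and $\zeta=\langle y|\partial_{\sigma,\tau}\psi\rangle$. For $p(G,y)=|\langle y|\psi(G)\rangle|^2$, the bracket in $\mathcal L$ equals

$$2\operatorname{Re}\bigl(\beta_y(\sigma)\overline{\beta_y(\tau)}\bigr)$$

up to an error of at most $2|\zeta|\,|\langle y|\psi(G^{\sigma,\tau})\rangle|+|\zeta|^2$.

By Cauchy–Schwarz, Lemma 10 and (S13) with $m=2$, these errors contribute $O(T^2n^{-1/6})$. Adding the incompatible pairs to the main term costs $O(\kappa T^2)$, by (S13) with $m=1$. The sum over all pairs is a perfect square. Averaging over $t$ gives

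$$\mathcal L(P_T)=\frac2T\int_0^T\|D(t)\|^2\,dt+O(T^2n^{-1/6}). \tag{S21}$$

*A lower bound on the integral.* Take $g$ from Lemma 9, and write $a(G,y)=\langle y|g(A)|x\rangle$. Define

$$\varepsilon(G,y)=\begin{cases}\bigl(a(G,y)+\lambda/\sqrt n\bigr)_+&\text{if }y\text{ is far},\\[2pt]
\bigl((1-\lambda)/\sqrt n-a(G,y)\bigr)_+&\text{otherwise}.\end{cases}$$

Since $N(y)=0$ on far nodes and $N(y)\geq1$ elsewhere, we have $\varepsilon(G,y)\leq|a(G,y)-\langle y|w\rangle|$. Also $\sum_y\varepsilon(G,y)^2\leq C_\delta$ for every $G$. Hence (S5) and Lemma 7 give $\mathbb E\sum_y\varepsilon(G,y)^2\leq\delta^2+o(1)$.

If $y$ is good and $\sigma\in\Sigma_y$, then $y$ is far in $G$ and is not far in $G^\sigma$. Thus

$$a(G^\sigma,y)-a(G,y)\geq n^{-1/2}-\varepsilon(G^\sigma,y)-\varepsilon(G,y).$$

The expected number of good nodes is $(e^{-\lambda}+o(1))n$, by Lemma 6 and by Lemma 11 applied to a uniform guess. Summing the last inequality with the help of (S8) and Lemma 10, we get

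$$\|D[g]\|\geq\frac1{\sqrt n}\,\mathbb E\sum_{y\text{ good}}D_y[g]\geq\lambda e^{-\lambda}-C\delta-o(1).$$

Here $C$ does not depend on $\delta$. Fix $\delta$, depending only on $d$, so that the right side is at least a constant $c_1>0$.

Let $\Phi$ be a fixed Schwartz function of integral one whose Fourier transform is supported in $[-1/d,1/d]$. Put $g_0(\xi)=\int g(\xi-z/T_0)\Phi(z)\,dz$. Then $\sup|g-g_0|\leq Ck/T_0$. By Plancherel's theorem,

$$g_0(\xi)=\int_{-T_0}^{T_0}\hat g_0(t)\,e^{-it\xi/d}\,dt\qquad\text{with}\qquad\int|\hat g_0(t)|^2\,dt\leq C.$$

Take $T_0$ to be a sufficiently large constant times $\log n$. Then (S20) gives $\|D[g_0]\|\geq c_1/2$. By linearity, Cauchy–Schwarz and the identity $D(-t)=\overline{D(t)}$,

$$\frac{c_1^2}{4}\leq\|D[g_0]\|^2\leq C\int_0^{T_0}\|D(t)\|^2\,dt. \tag{S22}$$

*Conclusion.* For $T_0\leq T\leq n^{1/20}$, the error in (S21) is $o(1/T)$. So (S22) gives $\mathcal L(P_T)\geq c_2/T$ for some $c_2>0$. If the constant $c$ in the theorem is small enough, (S18) applied to $p-P_T$ forces $\mathcal L(p)\geq c_2/(2T)$. Comparing with (S19), we find that $q^2$ is at least a positive constant times $n^{1/3}/T$. ∎
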